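# An Elementary Proof of Plant Stability for Wireless Vehicular Platoons with Bounded Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vehicles in an autonomous platoon adjust their speed using information that reaches them late. Zeng, Semiari, Saad, and Bennis gave a delay threshold, expressed through the eigenvalues of two matrices, up to which the linear error dynamics of a leader-follower platoon are plant stable. In this paper, a short and self-contained proof of their theorem is given for positive, possibly unequal control gains, a leader at constant speed, and arbitrary time-varying delays within the threshold. First, a trace and a diagonal entry show that the threshold is smaller than each follower's ratio of damping to stiffness. Then, stability for every delay bound below these ratios is proved one vehicle at a time by two integrations by parts. No stability theorem for delay equations is invoked, and the quadratic gain condition of the original statement is not needed. Under the same delay bound, the argument also gives exponential decay for the linear dynamics, and global asymptotic stability for the saturating control law when the target spacing is strictly inside the unsaturated range.

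## I. Introduction

Platooning lets autonomous vehicles travel close together at a common speed. Each follower relies on vehicle-to-vehicle (V2V) messages from its predecessor, and the delay of these messages fluctuates with the wireless channel. A network designer therefore needs to know how much delay the controller can tolerate. Zeng, Semiari, Saad, and Bennis answered this question with an explicit threshold for *plant stability* [1, Theorem 1], on which their reliability analysis and controller design rest. Their argument transforms the full platoon model and applies the Lyapunov–Razumikhin theorem. We know of no other proof of this threshold, and one step of that argument fails (see Remark 1).

Related work falls into two groups. The first studies the scalar equation
$$\ddot x(t)+C\dot x(t)+Ax(t-\tau(t))=0,\qquad A,C>0,\quad 0\le\tau(t)\le h,$$
for which the stability condition $Ah<C$ is classical. Burton [2] derives it for constant delays by a Lyapunov method, whose use of mechanical energy goes back to Krasovskii [3]; see [4] for nonlinear restoring forces. Berezansky, Braverman, and Domoshnitsky [5] prove it for measurable delays when $C^2\ge4A$, using bounds on fundamental functions and a Bohl–Perron theorem. It also follows from the small-gain test of Kao and Lincoln [6], which rests on an $L^2$ bound for the difference between a signal and its delayed copy. The second group exploits the one-way flow of information in a platoon, through triangular matrices [7] or cascades of input-to-state stable systems [8].

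Our main contribution is a direct proof of the theorem of [1]. The scalar condition, the energy multiplier, the $L^2$ delay bound, and the cascade idea all come from the works above. We add the observation that the threshold of [1] always lies within the classical scalar condition, and an induction that treats a vehicle's own delay and the input from its predecessor with one inequality. Specifically:

- We prove the theorem without computing any eigenvalue and without a Razumikhin, Krasovskii, Bohl–Perron, small-gain, or cascade theorem. Overdamped and underdamped vehicles are handled together.
- For the linear dynamics of $M$ followers with positive gains, the same proof removes the quadratic gain condition and admits delay bounds more than $2\sqrt{2M}$ times the original threshold.
- As by-products, we obtain exponential decay, global stability under saturation for an interior target spacing, and a short proof of the reliability bound of [1].

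Section II sets up the model, and Section III contains the stability results. Section IV treats reliability, Section V examines how tight the delay bound is, and Section VI concludes. The main theorem needs only Appendices A and B.

## II. System Model

We recall the control model of [1] and its error dynamics.

### A. Control Model

A leader, indexed by $0$, drives at a constant speed $\hat v$ ahead of $M\ge1$ followers. Follower $i$ has speed $v_i$ and headway $d_i$, so that $\dot d_i=v_{i-1}-v_i$. It applies the control law
$$\dot v_i(t)=a_i\big[V(d_i(t-\tau_{i-1,i}(t)))-v_i(t)\big]+b_i\big[v_{i-1}(t-\tau_{i-1,i}(t))-v_i(t)\big].\tag{1}$$
The function $V$ equals $0$ up to $d_{\rm dense}$, equals $v_{\max}$ from $d_{\rm sparse}$ on, and is affine in between with slope $\kappa=v_{\max}/(d_{\rm sparse}-d_{\rm dense})>0$. The target spacing $\hat L$ satisfies $V(\hat L)=\hat v$.

The link delays $\tau_{i-1,i}$ are arbitrary measurable functions with values in an interval $[0,h]$. They may jump, and they may differ between links. Throughout, we assume $a_i>0$ and $a_i+b_i>0$. This covers all positive gains, and it is necessary for plant stability even without delay.

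### B. Error Dynamics

Let $\delta_i=d_i-\hat L$ and $z_i=v_i-\hat v$, so that $z_0\equiv0$. Put $A_i=\kappa a_i>0$, $B_i=b_i$, and $C_i=a_i+b_i>0$. On the affine branch of $V$, the errors obey
$$\begin{cases}\dot\delta_i(t)=z_{i-1}(t)-z_i(t),\\ \dot z_i(t)=A_i\delta_i(t-\tau_{i-1,i}(t))+B_iz_{i-1}(t-\tau_{i-1,i}(t))-C_iz_i(t).\end{cases}\tag{2}$$
For $\boldsymbol e=[\delta_1,\dots,\delta_M,z_1,\dots,z_M]^T$, this reads
$$\dot{\boldsymbol e}(t)=\boldsymbol M_1\boldsymbol e(t)+\sum_{i=1}^M\boldsymbol M_2^i\,\boldsymbol e(t-\tau_{i-1,i}(t)),$$
where all matrix entries vanish except the following:

- $\boldsymbol M_1$ has $-1$ at $(i,M+i)$ and $-C_i$ at $(M+i,M+i)$ for every $i$, and $1$ at $(i,M+i-1)$ for $i\ge2$.
- $\boldsymbol M_2^i$ has $A_i$ at $(M+i,i)$ and, if $i\ge2$, $B_i$ at $(M+i,M+i-1)$.

A solution is continuous on $[-h,\infty)$, is locally Lipschitz on $[0,\infty)$, and satisfies (2) for almost every $t\ge0$. Its history on $[-h,0]$ is arbitrary. As in [1], the platoon is *plant stable* if the zero solution of (2) is asymptotically stable.

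## III. Stability Analysis of the Control System

We first prove the theorem of [1], and then record two further consequences of the proof.

### A. Plant Stability

Fix $k>1$ and define
$$\boldsymbol M_3=-2\Big(\boldsymbol M_1+\sum_{i=1}^M\boldsymbol M_2^i\Big),$$
$$\boldsymbol M_4=\sum_{i=1}^M(\boldsymbol M_2^i\boldsymbol M_1)(\boldsymbol M_2^i\boldsymbol M_1)^T+\sum_{i=2}^M(\boldsymbol M_2^i\boldsymbol M_2^{i-1})(\boldsymbol M_2^i\boldsymbol M_2^{i-1})^T+2Mk\boldsymbol I.$$
The matrix $\boldsymbol M_3$ is not symmetric, and [1] imposes $(a_i+b_i)^2\ge4a_i$ with the aim of making its spectrum real. We let $\lambda_{\min}(\boldsymbol M_3)$ denote the least real part of an eigenvalue, which is the least eigenvalue whenever the spectrum is real. The following statement therefore contains [1, Theorem 1].

**Theorem 1.** *Let $a_i>0$ and $a_i+b_i>0$ for all $i$. The platoon is plant stable if, for all $i$ and $t$,*
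$$0\le\tau_{i-1,i}(t)\le\tau_1=\frac{\lambda_{\min}(\boldsymbol M_3)}{\lambda_{\max}(\boldsymbol M_4)}.$$

The proof has two parts. The first eliminates the matrices.

**Lemma 1.** *For every follower $i$,*
$$0<\tau_1\le\frac{C_i}{A_i^2+2Mk}<\frac{C_i}{A_i}.\tag{3}$$

*Proof:* See Appendix A. ∎

The second part is an energy balance for each follower. Damping removes energy with coefficient $C_i$, while the delay supplies energy with coefficient at most $A_ih$.

**Proposition 1.** *Let $0<h<\min_iC_i/A_i$, and let all delays take values in $[0,h]$. There is a constant $K$, depending only on $h$, $M$, and the coefficients in (2), such that every solution of (2) satisfies*
$$|\boldsymbol e(t)|^2\le J(t):=\int_t^\infty\big(|\boldsymbol e|^2+|\dot{\boldsymbol e}|^2\big)\,ds\le K\max_{[-h,0]}|\boldsymbol e|^2,\qquad t\ge0.\tag{4}$$

*Proof:* See Appendix B. ∎

*Proof of Theorem 1:* By Lemma 1, Proposition 1 applies with $h=\tau_1$. The bound (4) gives Lyapunov stability. It also gives $\boldsymbol e(t)\to\boldsymbol 0$, because $J(t)$ is the tail of a convergent integral. ∎

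**Remark 1.** The argument in [1, Appendix A] bounds the derivative of $|\boldsymbol e|^2$ by $\boldsymbol e^T(h\boldsymbol M_4-\boldsymbol M_3)\boldsymbol e$ and takes this form to be nonpositive for $h\le\tau_1$. That inference would be valid for a symmetric $\boldsymbol M_3$. Here, however, $\boldsymbol e^T\boldsymbol M_3\boldsymbol e=0$ whenever all speed errors vanish, so the form is positive at every such $\boldsymbol e\ne\boldsymbol 0$ when $h>0$. Theorem 1 shows that the conclusion of [1] is nevertheless correct.

### B. Convergence Rate and Saturation

The constant in (4) does not depend on the delay functions, and this forces a uniform rate of decay.

**Corollary 1.** *Under the assumptions of Proposition 1, there is a number $\theta\in(0,1)$, independent of the delay functions and the history, such that every solution of (2) satisfies*
$$|\boldsymbol e(t)|^2\le K\theta^{\lfloor t/h\rfloor}\max_{[-h,0]}|\boldsymbol e|^2,\qquad t\ge0.$$

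*Proof:* See Appendix C. ∎

The proof also applies when headways leave the affine branch of $V$.

**Corollary 2.** *Under the assumptions of Proposition 1, suppose that $d_{\rm dense}<\hat L<d_{\rm sparse}$. Then the equilibrium $d_i=\hat L$, $v_i=\hat v$ of the nonlinear system (1) is globally asymptotically stable.*

*Proof:* See Appendix D. ∎

Thus the model recovers its target formation from any initial history. The corollary makes no claim about collision avoidance during the transient.

## IV. Reliability Analysis of the Wireless Network

In [1], reliability is the probability that the end-to-end delay $D$ of a packet meets a deadline $\tau$. The deadline is the smaller of $\tau_1$ and a string stability threshold. The estimates behind Lemma 1 reduce the lower bound of [1, Theorem 3] to Markov's inequality alone. As in [1], all quantities are numerical values in one fixed system of units.

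**Corollary 3.** *If $D\ge0$ has mean $\bar D$ and $0<\bar D<\tau\le\tau_1$, then*
$$\mathbb P(D\le\tau)\ge1-\frac{\bar D}{\tau}\ge1-\exp\Big(\bar D-\tau\ln\frac{\tau}{\bar D}\Big).$$

*Proof:* See Appendix E. ∎

The bound in [1] is the maximum of these two expressions, so its second term is never needed.

## V. Numerical Results and Analysis

Since $A_i^2+2Mk\ge2\sqrt{2Mk}\,A_i$, inequality (3) gives
$$\min_i\frac{C_i}{A_i}\ge2\sqrt{2Mk}\;\tau_1.$$
For identical vehicles, (3) also shows that $\tau_1\to0$ as the platoon grows, whereas the delay condition of Proposition 1 does not depend on $M$.

To see how much room remains, consider the first follower and drop its index. Define $\omega>0$ by $\omega^4+C^2\omega^2=A^2$, and put $\varphi=\arctan(C/\omega)$. Then $A\cos\varphi=\omega^2$ and $A\sin\varphi=C\omega$. Hence $\delta(t)=\cos\omega t$ solves $\ddot\delta(t)+C\dot\delta(t)+A\delta(t-h^*)=0$ for the constant delay
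$$h^*=\frac{\varphi}{\omega}=\frac CA\cdot\frac{\varphi}{\sin\varphi},$$
and plant stability fails at this delay. As $A\to\infty$ with $C$ fixed, $\varphi\to0$. Therefore $C_i/A_i$ in Proposition 1 cannot be replaced by $cC_i/A_i$ for any universal constant $c>1$.

The simulations in [1] use $M=6$, $a_i=b_i=2$, and $\kappa=1$, so that $A_i=2$ and $C_i=4$. For these values:

| Delay | Conclusion |
|---|---|
| Time-varying, at most $\tau_1\approx13.9$ ms | Plant stable (Theorem 1) |
| Time-varying, at most $h$ for some $h<2$ s | Plant stable (Proposition 1) |
| Constant, equal to $h^*\approx2.92$ s | Not plant stable |

String stability imposes a separate requirement, which we do not study.

## VI. Conclusions

We have proved the plant stability theorem of [1] by comparing its threshold with the ratios $C_i/A_i$ and estimating the followers one after another. With positive gains and a leader at constant speed, every delay bound below these ratios gives exponential stability of the linear error dynamics. For an interior target spacing, it also gives global asymptotic stability of the saturating model. The exact margin for time-varying delays at given gains is not determined here.

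## Appendix

### A. Proof of Lemma 1

In the coordinate order $(\delta_1,z_1,\dots,\delta_M,z_M)$, the matrix $\boldsymbol M_3$ is block lower triangular with diagonal blocks
$$\begin{bmatrix}0&2\\-2A_i&2C_i\end{bmatrix}.$$
Block $i$ has trace $2C_i>0$ and determinant $4A_i>0$. Its two eigenvalues thus have positive real parts that add up to $2C_i$. Hence $0<\lambda_{\min}(\boldsymbol M_3)\le C_i$.

The $(M+i,M+i)$ entry of $\boldsymbol M_2^i\boldsymbol M_1$ is $-A_i$. A diagonal entry of a matrix $\boldsymbol X\boldsymbol X^T$ is the sum of the squares in the corresponding row of $\boldsymbol X$. Since $\boldsymbol M_4$ is symmetric, it follows that
$$\lambda_{\max}(\boldsymbol M_4)\ge[\boldsymbol M_4]_{M+i,M+i}\ge A_i^2+2Mk>A_i.$$
Dividing the two estimates gives (3). ∎

### B. Proof of Proposition 1

By linearity, we may assume $|\boldsymbol e|\le1$ on $[-h,0]$. Let $T>0$, and write $\|\cdot\|$ for the norm of $L^2(0,T)$. All norms below are finite because $\boldsymbol e$ is locally Lipschitz. The letter $K$ denotes constants that depend only on $h$, $M$, and the coefficients, and in particular not on $T$.

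We prove by induction on $i$ that
$$\|\delta_i\|+\|\dot\delta_i\|+\|z_i\|+\|\dot z_i\|\le K.\tag{5}$$
Fix $i$, drop this index, and put $w=z_{i-1}$. Then $\|w\|+\|\dot w\|\le K$, by the induction hypothesis or because $z_0=0$. Write $y_\tau(t)=y(t-\tau_{i-1,i}(t))$.

*1) The delay term.* Let $y$ be $\delta$ or $w$, and set $\dot y=0$ at negative times. Then
$$|y(t)-y_\tau(t)|\le\int_0^h|\dot y(t-s)|\,ds+2\cdot\mathbf 1_{[0,h]}(t),$$
where the last term covers the case in which the delayed time is negative. Each shift $\dot y(\cdot-s)$ has norm at most $\|\dot y\|$, so the triangle inequality gives
$$\|y-y_\tau\|\le h\|\dot y\|+K.\tag{6}$$
Substituting $z=w-\dot\delta$ into the second equation of (2), we obtain
$$\ddot\delta+C\dot\delta+A\delta=g,\qquad g=A(\delta-\delta_\tau)+\dot w+Cw-Bw_\tau.\tag{7}$$
By (6), $\|w_\tau\|\le K$, and hence, by (6) again,
$$\|g\|\le Ah\|\dot\delta\|+K.\tag{8}$$

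*2) Multiplication by $\dot\delta$.* Multiply (7) by $\dot\delta$ and integrate over $[0,T]$. Using $|\delta(0)|\le1$, $|\dot\delta(0)|\le2$, the Cauchy–Schwarz inequality, and (8), we get
$$\tfrac12\dot\delta(T)^2+\tfrac A2\delta(T)^2+(C-Ah)\|\dot\delta\|^2\le K+K\|\dot\delta\|.\tag{9}$$
Since $C-Ah>0$, this forces $\|\dot\delta\|\le K$. Then (8) and (9) also bound $\|g\|$, $|\delta(T)|$, and $|\dot\delta(T)|$ by $K$.

*3) Multiplication by $\delta$.* Multiply (7) by $\delta$ and integrate by parts:
$$A\|\delta\|^2=\|\dot\delta\|^2-\Big[\delta\dot\delta+\tfrac C2\delta^2\Big]_0^T+\int_0^Tg\,\delta\,dt\le K+K\|\delta\|.\tag{10}$$
Thus $\|\delta\|\le K$, and (7) gives $\|\ddot\delta\|\le K$. As $z=w-\dot\delta$ and $\dot z=\dot w-\ddot\delta$, this proves (5).

Letting $T\to\infty$ in (5) gives $J(t)\le J(0)\le K$. Finally, $2|\boldsymbol e^T\dot{\boldsymbol e}|\le|\boldsymbol e|^2+|\dot{\boldsymbol e}|^2$ implies $|\boldsymbol e(t)|^2\le|\boldsymbol e(s)|^2+J(t)$ for all $s\ge t\ge0$. The infimum of $|\boldsymbol e(s)|^2$ over $s\ge t$ is zero, because $|\boldsymbol e|^2$ is integrable. This proves (4). ∎

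### C. Proof of Corollary 1

Let $t\ge0$. For $s,s'\in[t,t+h]$, we have $|\boldsymbol e(s)|^2\le|\boldsymbol e(s')|^2+J(t)-J(t+h)$. Averaging over $s'$ gives
$$\max_{[t,t+h]}|\boldsymbol e|^2\le(1+1/h)\big(J(t)-J(t+h)\big).$$
Proposition 1, applied to the solution restarted at time $t+h$, gives $J(t+h)\le K\max_{[t,t+h]}|\boldsymbol e|^2$. With $K'=K(1+1/h)$ and $\theta=K'/(1+K')$, the two inequalities yield $J(t+h)\le\theta J(t)$. Iterating and using (4) completes the proof. ∎

### D. Proof of Corollary 2

Let $\sigma(x)$ be the point of $[d_{\rm dense}-\hat L,\,d_{\rm sparse}-\hat L]$ nearest to $x$. This interval contains $0$ in its interior. The exact error dynamics of (1) are (2) with the delayed spacing error replaced by its image under $\sigma$. The right-hand side is globally Lipschitz in the history, so solutions are unique and exist for all time. By (4), a solution of (2) with a small history stays where $\sigma(x)=x$, and hence is also the nonlinear solution. This proves Lyapunov stability.

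For convergence, fix any history and repeat Appendix B, now allowing $K$ to depend on that history and on $\sigma$. Equation (7) becomes
$$\ddot\delta+C\dot\delta+A\sigma(\delta)=g,\qquad g=A\big(\sigma(\delta)-\sigma(\delta_\tau)\big)+\dot w+Cw-Bw_\tau.$$
The three steps change as follows:

1. Estimate (8) still holds, because $\sigma$ is $1$-Lipschitz.
2. In (9), the term $\frac12\delta(T)^2$ is replaced by $\int_0^{\delta(T)}\sigma(x)\,dx$. This integral is nonnegative and tends to infinity with $|\delta(T)|$, so the same bounds follow. In particular, $\delta$ is bounded on $[0,\infty)$.
3. The left-hand side of (10) becomes $A\int_0^T\delta\,\sigma(\delta)\,dt$. As $\delta$ is bounded, this is at least $c\|\delta\|^2$ for some $c>0$ independent of $T$.

Hence (5) holds, and $\boldsymbol e(t)\to\boldsymbol 0$ as before. ∎

### E. Proof of Corollary 3

The first inequality is Markov's, as in [1]. For the second, block $i$ in Appendix A has determinant $4A_i$, so it has an eigenvalue of modulus at most $2\sqrt{A_i}$. Therefore
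$$\tau\le\tau_1\le\frac{2\sqrt{A_i}}{A_i^2+2}\le\frac{A_i+1}{A_i^2+2}<1.$$
With $\rho=\bar D/\tau\in(0,1)$, it follows that $\exp\big(\bar D-\tau\ln(\tau/\bar D)\big)=e^{\bar D}\rho^{\tau}\ge\rho$. ∎

## References

[1] T. Zeng, O. Semiari, W. Saad, and M. Bennis, "Joint communication and control for wireless autonomous vehicular platoon systems," arXiv:1804.05290, 2018.

[2] T. A. Burton, *Stability and Periodic Solutions of Ordinary and Functional Differential Equations*. Academic Press, 1985.

[3] N. N. Krasovskii, *Stability of Motion*. Stanford University Press, 1963.

[4] B. Zhang, "On the retarded Liénard equation," *Proc. Amer. Math. Soc.*, vol. 115, no. 3, pp. 779–785, 1992.

[5] L. Berezansky, E. Braverman, and A. Domoshnitsky, "Stability of the second order delay differential equations with a damping term," *Differential Equations and Dynamical Systems*, vol. 16, pp. 185–205, 2008. See Corollary 3 in arXiv:0901.1277.

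[6] C.-Y. Kao and B. Lincoln, "Simple stability criteria for systems with time-varying delays," *Automatica*, vol. 40, no. 8, pp. 1429–1434, 2004.

[7] Y. Zheng, Y. Bian, S. Li, and S. E. Li, "Cooperative control of heterogeneous connected vehicles with directed acyclic interactions," arXiv:1805.04304, 2018.

[8] B. Besselink and K. H. Johansson, "String stability and a delay-based spacing policy for vehicle platoons subject to disturbances," arXiv:1702.01031, 2017.
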